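\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hth}{\widehat{\theta}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{An exact memorization law for regression neural networks\\ trained using $\beta$-divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sufficiently wide regression neural network (NN) trained by least squares interpolates all its training data. We ask how many observations it interpolates when trained instead by the rRNet criterion of Ghosh and Jana, which minimizes the Gaussian $\beta$-divergence jointly over the weights and the error scale. For the gradient flow of this criterion with $\beta\in(0,1]$, we prove that the scale collapses in finite time and that, whatever the responses, the interpolated proportion is asymptotically
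$\beta/(1+\beta)^{3/2}$.
The law holds for wide one-hidden-layer networks in high dimension, and also in fixed dimension with a smoothed ReLU activation. It follows from a finite-sample bound, valid for almost every initialization of a general smooth overparameterized model. The bound also yields the exact worst-case limiting proportion over tangent kernels with a given condition number. Gross outliers are not interpolated, and the trained weights stay bounded under arbitrary contamination of half the responses, although every stationary point with a full-rank Jacobian interpolates the whole sample. If the scale is bounded below by a small $\sigma_0$, the trimmed fit persists for a time exponential in $\sigma_0^{-2}$.
\end{abstract}

\section{Introduction}

Modern NNs often have many more parameters than observations, and can fit even random labels (Zhang et al., 2017). For least squares training, this is explained by the neural tangent kernel (Jacot et al., 2018). If the kernel matrix stays positive definite near the initial weights, gradient flow converges along a short path to a network interpolating every observation (Du et al., 2019; Oymak and Soltanolkotabi, 2019). Any outliers are interpolated with the rest.

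A standard remedy is a robust loss. Ghosh and Jana (2026) proposed the rRNet, which estimates the weights and the error scale together by minimizing the $\beta$-divergence, or density power divergence (DPD), of Basu et al.\ (1998). They studied its convergence to stationary points and the robustness of its population-level minimizer. Their experiments show robust behavior even for a network with $10351$ parameters fitted to $800$ observations. In such a regime, however, neither minimizers nor stationary points explain robustness: wherever the tangent kernel matrix is positive definite, a stationary point of the Gaussian DPD-loss has all residuals equal to zero. It is therefore natural to ask how much of the sample this training actually memorizes.

Existing explanations of robustness under overparameterization use other mechanisms. Li et al.\ (2020), Kim and Kim (2026) and Boncoraglio and Zdeborov\'a (2026) study early stopping or the early phase of training. You et al.\ (2020) add parameters that absorb sparse corruptions, and Shen and Sanghavi (2019) discard a proportion of the data chosen by the user. Werner (2024) studies the breakdown of regression NNs under robust and trimmed losses. Seitzer et al.\ (2022) observe that a learned input-dependent variance can make a network neglect poorly fitted observations. We know of no earlier result determining the number of observations that an untrimmed robust loss interpolates when training is run to its end.

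In this article, we determine this number for the gradient flow of the rRNet loss. The scale reaches zero in finite time. At that moment some residuals vanish and the others are frozen at non-zero values. For wide networks, the proportion of vanishing residuals tends to
\[
b=\frac{\beta}{(1+\beta)^{3/2}},
\]
for every regression function, noise distribution and contamination. For example, $\beta=0.5$ gives about $27\%$, whether the responses are clean or pure noise.

The constant $b$ has appeared before. Basu et al.\ (1998) found it as the size of a point mass that makes the minimum DPD scale implode in the normal location-scale model, and our lower bound is a dynamic version of that observation. The main contribution is the matching upper bound: training stops at the smallest subset that permits an implosion, although larger subsets give a smaller loss. To prove it, we follow the standardized residuals through the collapse. We borrow the normalized Lyapunov functions of Kurdyka et al.\ (2000) and Lyu and Li (2020), and the stable manifold argument of Lee et al.\ (2016). The latter is applied after a blow-up of coordinates, as Achour et al.\ (2025) do for degenerate saddle points. We then show that, in a stable collapse, nearly all the interpolated residuals must be negligible relative to the scale. This fixes their number.

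Section \ref{sec:setup} gives the setup. Section \ref{sec:collapse} describes the collapse and its robustness, and Section \ref{sec:law} presents the memorization law. Section \ref{sec:conc} concludes. Appendix \ref{app:bg} states the results we take from the literature, and Appendix \ref{app:pf} contains all proofs.

\section{The rRNet flow for overparameterized networks}\label{sec:setup}

\subsection{Model setup and notation}

Consider data $(y_i,x_i)\in\R\times\R^p$, $i=1,\ldots,n$, and a regression NN $\mu(x,\theta)$ with $\theta\in\R^d$. The residuals are $r_i(\theta)=y_i-\mu(x_i,\theta)$. Let $J(\theta)$ be the $n\times d$ matrix with rows $\nabla_\theta\mu(x_i,\theta)^\top$, and let $K(\theta)=J(\theta)J(\theta)^\top$ be the tangent kernel matrix. Norms are Euclidean or operator norms, $\circ$ is the entrywise product, and $\succeq$ is the positive semidefinite order.

Throughout, $\beta\in(0,1]$ and $nb$ is not an integer. The latter is automatic when $b$ is irrational, as it is for $\beta=0.1,0.3,0.5,0.7,1$. Put
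\[
w(s)=e^{-\beta s^2/2},\qquad \psi(s)=s\,w(s),\qquad \chi(s)=(1-s^2)w(s),
\]
acting entrywise on vectors. For a vector $u$ of any length up to $n$, define
\[
A(u)=\sum_i w(u_i)-nb,\qquad B(u)=\sum_i\chi(u_i)-nb,\qquad P(u)=A(u)-B(u)=u^\top\psi(u)\ge0 .
\]
With $u=r(\theta)/\sigma$ and $c_\beta=(1+\beta)(2\pi)^{-\beta/2}$, the Gaussian rRNet loss is
\[
\cL(\theta,\sigma)=\frac1\beta-\frac{c_\beta}{n\beta}\,\sigma^{-\beta}A(u).
\]
When $A(u)>0$, we write $R=\sigma\{A(u)/n\}^{-1/\beta}$, so that $\cL=(1-c_\beta R^{-\beta})/\beta$.

\subsection{The training dynamics and assumptions}

We study the continuous-time version of alternating gradient steps in $\theta$ and $\sigma$,
\begin{equation}\label{flow}
\frac{d\theta}{dt}=-\nabla_\theta\cL=\frac{c_\beta}{n\sigma^{1+\beta}}J^\top\psi(u),\qquad
\frac{d\sigma}{dt}=-\eta\,\partial_\sigma\cL=-\frac{\eta c_\beta}{n\sigma^{1+\beta}}B(u).
\end{equation}
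The relative learning rate $\eta>0$ is arbitrary, and our bounds on the interpolated proportion only improve as it grows. Since $\psi$ vanishes only at zero, $\nabla_\theta\cL=0$ and $K(\theta)\succ0$ together force $r(\theta)=0$, as claimed in the introduction.

We use the following assumptions, where $C_\beta$ is the constant in \eqref{slope} below and depends only on $\beta$.
\begin{itemize}
\item[(N0)] Each map $\theta\mapsto\mu(x_i,\theta)$ is $\mathcal C^2$ on $\R^d$.
\item[(N1)] Initially $A(u)>0$. Further, for some $\ell\in(0,n\eta]$, we have $K(\theta)\succeq\ell I$ on the closed ball with center $\theta(0)$ and radius $C_\beta R(0)\sqrt{n/\ell}$.
\end{itemize}
Assumption (N1) is the usual overparameterization condition for least squares, with $R(0)$ in place of the initial root mean squared residual. Its second part holds for every model linear in $\theta$ with $K\succ0$, and we verify it for wide nonlinear networks in Appendix \ref{pf:net}.

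\begin{remark}\label{rem:med}
Let $\mathrm{med}>0$ be the $\lceil n/2\rceil$-th smallest initial absolute residual. Suppose that $\sigma(0)/\mathrm{med}\in[1.4,1.6]$, which is an uncentered version of the initialization used by Ghosh and Jana (2026). Then $A(u)/n\ge\frac12e^{-1/3.92}-2^{-3/2}>1/30$. So the first part of (N1) holds, and $R(0)\le1.6\cdot30^{1/\beta}\,\mathrm{med}$.
\end{remark}

\section{Optimization dynamics: Collapse of the error scale}\label{sec:collapse}

We first show that training has a well-defined end point.

\begin{theorem}[Finite-time collapse]\label{thm:collapse}
Under (N0)--(N1), the solution of \eqref{flow} has a finite maximal existence time $T$. As $t\uparrow T$, we have $\sigma(t)\to0$ and $\theta(t)\to\hth$, where $\|\hth-\theta(0)\|\le C_\beta R(0)\sqrt{n/\ell}$. The \emph{memorized set}
\[
S=\{i:\mu(x_i,\hth)=y_i\}
\]
satisfies $|S|>nb$.
\end{theorem}

The distance traveled is controlled by $R(0)$, which large outliers cannot inflate. Remark \ref{rem:med} and the mean value theorem therefore give the following.

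\begin{corollary}[Robustness of the end point]
Assume (N0) and initialize as in Remark \ref{rem:med}. Suppose that at least half the observations have $|r_i(\theta(0))|\le M$. Suppose also that, for some $\ell\in(0,n\eta]$, $K\succeq\ell I$ on the closed ball $\mathcal B$ with center $\theta(0)$ and radius $\varrho=1.6\cdot30^{1/\beta}C_\beta M\sqrt{n/\ell}$. Then $\hth\in\mathcal B$, whatever the other responses are. Moreover, $j\notin S$ whenever $|r_j(\theta(0))|>\varrho\sup_{\mathcal B}\|\nabla_\theta\mu(x_j,\theta)\|$.
\end{corollary}

Ghosh and Jana (2026) impose a constraint $\sigma\ge\sigma_0$, with $\sigma_0=0.001$ in their experiments. The corresponding \emph{constrained flow} is \eqref{flow}, except that $d\sigma/dt=0$ when $\sigma=\sigma_0$ and $B(u)>0$. It stays near $\hth$ for a very long time.

\begin{prop}\label{prop:floor}
Under (N0)--(N1), there are $c,C>0$, independent of $\sigma_0$, such that for all small $\sigma_0$ every absolutely continuous solution of the constrained flow with the same starting point satisfies
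\[
\|\theta(t)-\hth\|\le C\sigma_0\qquad\text{for }\ T\le t\le\exp(c/\sigma_0^2).
\]
\end{prop}

\section{Memorization guarantees: The exact proportion}\label{sec:law}

\subsection{A finite-sample bound for general architectures}

The upper bound on $|S|$ uses one property of the kernel matrix. Informally, it says that the bottom of the spectrum is not occupied by a few isolated, spread-out eigenvectors.

\begin{definition}\label{def}
Let $\kappa\ge1$ and $\varepsilon>0$. An $n\times n$ matrix $K\succ0$ is \emph{$(\kappa,\varepsilon)$-diffuse} if, for every $z\in\R^n$, there are matrices $K^\circ\succeq0$ and $\Sigma\succeq0$ with all $\Sigma_{ii}=1$, and an integer $k\ge0$, such that $K-K^\circ$ has at most $k$ positive eigenvalues and
\[
(k+1)\|\Sigma\|\le\varepsilon n,\qquad z^\top(\Sigma\circ K^\circ)z\le\kappa\,z^\top Kz .
\]
\end{definition}

\begin{remark}\label{rem:diffuse}
If $K$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_n>0$, it is $(\lambda_{k+1}/\lambda_n,(k+1)/n)$-diffuse for each $k<n$: take $\Sigma=I$ and $K^\circ=\lambda_{k+1}I$. Other choices of $\Sigma$ will let us treat the badly conditioned kernels of low-dimensional data. The property is also stable. If $K$ is $(\kappa,\varepsilon)$-diffuse and $a^{-1}K\preceq K'\preceq aK$, then $K'$ is $(a^2\kappa,\varepsilon)$-diffuse, as is seen on replacing $K^\circ$ by $aK^\circ$.
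\end{remark}

Define $h(s)=(1-s/\beta)e^{-s/2}$, so that $h(0)=1$ and $\chi(v)=h(\beta v^2)$.

\begin{theorem}[Size of the memorized set]\label{thm:main}
Fix the data, $\beta$, $\eta$ and a model satisfying (N0). For Lebesgue almost every starting point $(\theta(0),\sigma(0))$ satisfying (N1), and every $(\kappa,\varepsilon)$ for which $K(\hth)$ is $(\kappa,\varepsilon)$-diffuse,
\begin{equation}\label{main}
h\Big(1-\frac1\kappa\Big)\,\frac{|S|}{n}\ \le\ b+\frac{6\sqrt\varepsilon}{\beta}+\frac{2\max_iK_{ii}(\hth)}{n\eta}.
\end{equation}
\end{theorem}

Together, Theorems \ref{thm:collapse} and \ref{thm:main} give $|S|/n\to b$ whenever $\kappa\to1$, $\varepsilon\to0$ and the last term vanishes. In the simplest case we can also identify $S$.

\begin{example}[Orthonormal features]\label{ex}
Let $\mu$ be linear in $\theta$ with $K=I$. For almost every starting point with $A(u)>0$,
\[
nb<|S|\le nb+1+1/\beta+1/\eta,
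\]
and $S$ consists of the observations with the smallest initial absolute residuals. The flow thus acts as a trimming rule, although its loss involves no sorting.
\end{example}

The factor $h(1-1/\kappa)$ in \eqref{main} cannot be improved. In particular, the law needs some condition on the kernel.

\begin{prop}[Sharpness]\label{prop:sharp}
Let $\kappa>1$, and let $m\le n$ be an integer with $m>nb+1/\eta$ and $m\,h(1-1/\kappa)\le nb$. There is a linear model, with all eigenvalues of $K$ in $[1,\kappa]$, for which $|S|=m$ on a non-empty open set of starting points.
\end{prop}

Let $\kappa_\beta>1$ solve $h(1-1/\kappa_\beta)=b$. Over kernels with eigenvalues in $[1,\kappa]$, the largest limiting proportion that can be memorized with positive probability is therefore exactly $b/h(1-1/\kappa)$ for $\kappa<\kappa_\beta$, and $1$ for $\kappa\ge\kappa_\beta$. Some values are as follows.
\begin{center}
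\begin{tabular}{c|ccccc}
$\beta$&0.1&0.3&0.5&0.7&1\\\hline
$b$&0.087&0.202&0.272&0.316&0.354\\
$\kappa_\beta$&1.10&1.30&1.51&1.74&2.16
\end{tabular}
\end{center}

\subsection{The law for wide networks}

We now take independent and identically distributed covariates on the unit sphere of $\R^p$, and let $n\to\infty$ in one of two regimes.
\begin{itemize}
\item[(D1)] \emph{High dimension.} The covariates are uniform, and $p^{q+\delta_0}\le n\le p^{q+1-\delta_0}$ for a fixed integer $q\ge0$ and a fixed $\delta_0>0$.
\item[(D2)] \emph{Fixed dimension.} The dimension $p\ge2$ is fixed, and the covariates have a fixed bounded density.
\end{itemize}
For a continuous kernel $\cK(x^\top x')$, let $\gamma_j$ be its eigenvalue on the spherical harmonics of degree $j$.

\begin{lemma}\label{lem:kernel}
Suppose that either
\begin{itemize}
\item[(a)] (D1) holds and $\cK(t)=\sum_{j\ge0}c_jt^j$ with fixed, positive, summable coefficients; or
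\item[(b)] (D2) holds, all $\gamma_j>0$, and $\gamma_j\sim\gamma j^{-\nu}$ for some $\gamma,\nu>0$.
\end{itemize}
Then, for every $\varepsilon>0$, the matrix $[\cK(x_i^\top x_{i'})]$ is $(1+\varepsilon,\varepsilon)$-diffuse with probability tending to one.
\end{lemma}

Consider the network with $N$ hidden nodes
\[
\mu(x,\theta)=\frac1{\sqrt N}\sum_{k=1}^Na_k\,\phi(\omega_k^\top\widetilde x),\qquad\widetilde x=(x^\top,1)^\top,
\]
in which both layers are trained. Initialize independently $a_k\sim\mathrm{Unif}[-1,1]$, $\omega_k\sim\mathcal N(0,I_{p+1})$ and $\sigma(0)/\mathrm{med}\sim\mathrm{Unif}[1.4,1.6]$.

\begin{theorem}[The memorization law]\label{thm:net}
Under (D1), let $\phi$ be any non-affine $\mathcal C^2$ function with bounded $\phi'$ and $\phi''$, such as the sigmoid, tanh or GELU. Under (D2), let $\phi$ be the smoothed ReLU $\phi_\alpha(s)=\alpha^{-1}\log(1+e^{\alpha s})$. Fix $\beta$, $\eta$ and $\delta>0$. With probability tending to one as $n\to\infty$, the covariates are such that, for \emph{every} $y\in\R^n$ (and for all large $\alpha$ under (D2)),
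\[
\lim_{N\to\infty}\Pr\left(\text{(N1) holds and }\ \frac{\beta}{(1+\beta)^{3/2}}<\frac{|S|}{n}<\frac{\beta}{(1+\beta)^{3/2}}+\delta\right)=1,
\]
where $\Pr$ refers to the initialization.
\end{theorem}

\section{Concluding remarks}\label{sec:conc}

In a parametric model, $\beta$ balances efficiency against robustness. In an overparameterized network with a learned scale it has a second role: it sets the proportion of the sample that is memorized. This proportion does not depend on the responses, and is the same in high and in fixed dimension.

Our results concern the Gaussian loss and the gradient flow \eqref{flow}. They do not cover ADAM, exact minimization over $\sigma$ at every step, or training outside the ball in (N1). In Theorem \ref{thm:net}, the width grows before the sample size. The law counts exact zeros, and we give no lower bound on the other residuals that is uniform in $n$ or $\beta$. Their size, and the test error of the final network, remain to be studied.

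\appendix
\section*{Supplementary Appendices}

\section{Results used from the literature}\label{app:bg}

\begin{itemize}
\item[(F1)] (\L ojasiewicz, 1963.) If $\Phi$ is real analytic near $z_*$, there are $a\in(0,1)$ and $C$ such that $|\Phi(z)-\Phi(z_*)|^{1-a}\le C\|\nabla\Phi(z)\|$ near $z_*$.
\item[(F2)] (Shub, 1987, Theorem III.7, applied to the time-one map.) Suppose that the Jacobian of a $\mathcal C^1$ vector field at an equilibrium has a positive eigenvalue. Then the equilibrium has a neighborhood such that the points whose forward orbits stay in it form a Lebesgue-null set.
\item[(F3)] (Ghorbani et al., 2021, Proposition 3.) Let $Q_j$ be the Gegenbauer polynomial of fixed degree $j$ for the unit sphere of $\R^p$, with $Q_j(1)=1$. For $n\le p^{j-\delta_0}$ independent uniform points, $\|[Q_j(x_i^\top x_{i'})]-I\|\to0$ in probability as $n,p\to\infty$.
\item[(F4)] (Bietti and Bach, 2021, a special case of Theorem 1.) Let $\cK$ be smooth on $[-1,1)$, with $\cK(1-s)=f_1(s)+\sqrt s f_2(s)$ for small $s\ge0$, where $f_1,f_2$ are analytic and $f_2(0)\ne0$. Then $j^{p}\gamma_j$ has a finite non-zero limit.
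\end{itemize}
We also use the classical facts that $Q_j(x^\top x')$ is a positive multiple of the reproducing kernel $Z_j(x,x')$ of the harmonics of degree $j$, and that $t^j$ is a non-negative combination of $Q_0,\ldots,Q_j$ in which $Q_j$ has a positive coefficient.

\section{Proofs of the results}\label{app:pf}

We change time by $d\tau=(c_\beta/n)\sigma^{-2-\beta}dt$, and use a dot for $d/d\tau$. Then \eqref{flow} becomes
\begin{equation}\label{tau}
\dot\theta=\sigma J^\top\psi(u),\qquad\dot\sigma=-\eta\sigma B(u),\qquad\dot u=-K\psi(u)+\eta B(u)u .
\end{equation}
Unnamed constants $c,C>0$ may depend on the data and the trajectory, and may change between lines.

\subsection{Proof of Theorem \ref{thm:collapse}}

The loss does not increase, so $A>0$ throughout. Put $G^2=\psi(u)^\top K\psi(u)+\eta B^2$. From \eqref{tau} and $\nabla A=-\beta\psi$,
\begin{equation}\label{ident}
\dot A=\beta\psi^\top K\psi-\beta\eta BP,\qquad\dot R=-RG^2/A,\qquad\|\dot\theta\|^2+\dot\sigma^2/\eta=\sigma^2G^2 .
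\end{equation}

\emph{Step 1: A gradient inequality.} Let $a=\beta/(1+\beta)$ and $M_\beta=\sup_s|s|^{2-a}w(s)^{1-a}<\infty$, so that $s^2w(s)\le M_\beta|\psi(s)|^a$. While $\theta$ is in the ball of (N1), the power mean inequality gives
\[
P/n\le M_\beta(\|\psi\|/\sqrt n)^a\le M_\beta(G/\sqrt{n\ell})^a .
\]
Since $B\le n$ and $\ell\le n\eta$, we also have $B/n\le(|B|/n)^a\le(G/\sqrt{n\ell})^a$. Adding these,
\begin{equation}\label{slope}
(A/n)^{1+1/\beta}\le C_\beta\,G/\sqrt{n\ell},\qquad C_\beta=(1+M_\beta)^{1+1/\beta}.
\end{equation}

\emph{Step 2: Finite length and finite time.} By \eqref{ident} and \eqref{slope},
\begin{equation}\label{length}
\sigma G\le-C_\beta\sqrt{n/\ell}\;\dot R,\qquad
\frac{dR}{dt}=-\frac{c_\beta G^2}{n^2(A/n)^{2+2/\beta}}R^{-1-\beta}\le-\frac{c_\beta\ell}{nC_\beta^2}R^{-1-\beta}.
\end{equation}
As $R>0$, the first inequality shows that $\theta$ never reaches the boundary of the ball, and that $(\theta,\sigma)$ has finite length and so converges. The second gives $T<\infty$. The limit of $\sigma$ is zero, since otherwise the solution could be continued. Because $\dot\sigma/\sigma$ is bounded, $\tau\to\infty$ as $t\uparrow T$.

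\emph{Step 3: $A$ stays away from zero.} Let $\delta_1=\inf_{u\in\R^n}\max\{|A(u)|,P(u)\}$. If $P(u)\to0$ along a sequence, then along a subsequence each $|u_i|$ tends to $0$ or $\infty$, and $A(u)$ tends to an integer minus $nb$. Since $nb$ is not an integer, $\delta_1>0$. Whenever $0<A<\delta_1$, we have $P>A$, so $B<0$ and $\dot A>0$ by \eqref{ident}. Hence $A\ge A_0:=\min\{A(u(0)),\delta_1\}$ at all times.

It follows that $\sigma\le R\le C\sigma$ and, by \eqref{slope}, that $\dot R\le-cR$. Integrating \eqref{length} from $\tau$ to $\infty$,
\begin{equation}\label{decay}
\|\theta(\tau)-\hth\|\le C\sigma(\tau),\qquad\sigma(\tau)\le Ce^{-c\tau}.
\end{equation}
Thus $u_i$ is bounded for $i\in S$, while eventually $|u_j|\ge c/\sigma\to\infty$ for $j\notin S$. Letting $\tau\to\infty$ in $A(u)\ge A_0$ gives $|S|\ge nb+A_0$. \qed

\medskip
From now on we write $m=|S|$, $v=u_S$ and $H=K(\hth)_{SS}\succ0$.

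\subsection{Proof of Proposition \ref{prop:floor}}

The two flows agree up to the first time $\tau_0$ at which $\sigma=\sigma_0$, and this occurs before $t=T$. Afterwards $\sigma^{-\beta}A$ is still non-decreasing and $\sigma\ge\sigma_0$, so $A\ge A_0$ continues to hold. Put
\[
V=r_S^\top H^{-1}r_S+(\sigma^2-\sigma_0^2)/\eta .
\]
By \eqref{decay}, at time $\tau_0$ we have $V\le C_1\sigma_0^2$ and $\|\theta-\hth\|\le C_1\sigma_0$, with $C_1$ independent of $\sigma_0$.

Consider the maximal interval from $\tau_0$ on which $V\le2C_1\sigma_0^2$ and $\|\theta-\hth\|\le\sqrt{\sigma_0}$. On it, uniformly as $\sigma_0\to0$, the vector $v$ is bounded, $\sigma=O(\sigma_0)$ and $K_{SS}=H+o(1)$. For $j\notin S$, the values of $w,\psi,\chi$ at $u_j$ are $O(\zeta)$, where $\zeta=e^{-c_1/\sigma_0^2}$ for some $c_1>0$. Since $P(v)\asymp\|v\|^2$ on bounded sets,
\[
\dot V=-2\sigma^2P(v)\{1+o(1)\}+2\sigma\dot\sigma/\eta+O(\sigma_0^2\zeta).
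\]
If $\sigma=\sigma_0$ and $\dot\sigma=0$, then $V\le C\sigma^2P(v)$. Otherwise $\dot\sigma=-\eta\sigma B$, and $\dot V=-2\sigma^2\{A+o(1)\}\le-\sigma_0^2A_0$. In both cases $\dot V\le-cV+C\sigma_0^2\zeta$, and so $V\le\sigma_0^2(C_1e^{-c(\tau-\tau_0)}+C\zeta)$.

As $\|\dot\theta\|\le C(\sqrt V+\sigma_0\zeta)$, we obtain $\|\theta-\hth\|\le C\sigma_0\{1+(\tau-\tau_0)\sqrt\zeta\}$. For small $\sigma_0$, the interval therefore contains $[\tau_0,\tau_0+\zeta^{-1/2}]$, on which $\|\theta-\hth\|\le2C\sigma_0$. In the original time, its length is at least $(n/c_\beta)\sigma_0^{2+\beta}\zeta^{-1/2}\ge\exp\{c_1/(3\sigma_0^2)\}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The theorem follows from three lemmas. They show that $v$ converges, that its limit almost always satisfies a second-order condition, and that this condition bounds $m$. For $v\in\R^m$, put
\[
F(v)=-H\psi(v)+\eta B(v)v .
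\]

\begin{lemma}\label{lem:limit}
The vector $v(\tau)$ converges to some $v_*$. For some $\lambda>0$,
\begin{equation}\label{first}
H\psi(v_*)=\lambda v_*,\qquad\sum_{i\in S}\chi(v_{*i})=nb+\lambda/\eta .
\end{equation}
The Jacobian of $F$ at $v_*$ is $-(H+\eta v_*v_*^\top)\Omega$, where
\begin{equation}\label{second}
\Omega=\diag\{\psi'(v_*)\}-\lambda H^{-1}+\frac{2+\beta}{A(v_*)}\psi(v_*)\psi(v_*)^\top .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{tau}, \eqref{decay} and (N0), $v$ is bounded and $\dot v=F(v)+O(s)$, where $s=e^{-c\tau}$. Define
\[
W(v)=v^\top H^{-1}v+1/\eta,\qquad U(v)=A(v)W(v)^{\beta/2},\qquad g(v)=\psi(v)-\frac{A(v)}{W(v)}H^{-1}v .
\]
Then $\nabla U=-\beta W^{\beta/2}g$, and
\[
(H+\eta vv^\top)g=H\psi+\eta Pv-\eta Av=-F .
\]
So $F=\Gamma\nabla U$, where $\Gamma=(H+\eta vv^\top)/(\beta W^{\beta/2})$ is bounded and uniformly positive definite along the trajectory.

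Let $z=(v,s)$ and $\Phi(z)=\Lambda s^2-U(v)$, which is real analytic. For a large constant $\Lambda$, Young's inequality gives $\dot\Phi\le-c\|\nabla\Phi\|^2<0$, and also $\|\dot z\|\le C\|\nabla\Phi\|$. Let $z_*$ be an accumulation point of $z$, so that $\Phi(z)\downarrow\Phi(z_*)$. By (F1), while $z$ is near $z_*$,
\[
\|\dot z\|\le-C\frac{d}{d\tau}\{\Phi(z)-\Phi(z_*)\}^a .
\]
Once $z$ is close enough to $z_*$, it therefore cannot leave this neighborhood and has finite remaining length. Hence $v\to v_*$, and necessarily $F(v_*)=0$, that is, $g(v_*)=0$.

Since $A(v_*)\ge A_0$, the first equation in \eqref{first} holds with $\lambda=A(v_*)/W(v_*)>0$. It implies $P=\lambda(W-1/\eta)=A-\lambda/\eta$ at $v_*$, which is the second equation. Finally, at $v_*$ we have $H^{-1}v=W\psi/A$ and $\nabla(A/W)=-(2+\beta)\psi/W$. So the Jacobian of $g$ at $v_*$ is $\Omega$.
\end{proof}

\begin{lemma}\label{lem:stable}
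For almost every starting point satisfying (N1), we have $\Omega\succeq0$.
\end{lemma}

\begin{proof}
Fix one of the finitely many possible sets $S$. Consider the weights at which $K\succ0$ and exactly the residuals in $S$ vanish. By the inverse function theorem, they are covered by countably many open sets $O$ with two properties: $r_j\neq0$ on $O$ for $j\notin S$, and $\theta\mapsto(r_S(\theta),Z\theta)$ is a $\mathcal C^2$ diffeomorphism of $O$ onto an open set $O'$, for some $(d-m)\times d$ matrix $Z$.

On the open set $\{(v,\sigma,z):(\sigma v,z)\in O'\}\subset\R^{d+1}$, regard $\theta$ as a function of $(\sigma v,z)$. For $\sigma>0$ these are coordinates for $(\theta,\sigma)$, in which \eqref{tau} reads
\[
\dot v=-[K\psi(u)]_S+\eta B(u)v,\qquad\dot\sigma=-\eta\sigma B(u),\qquad\dot z=\sigma ZJ^\top\psi(u),
\]
with $u_S=v$ and $u_j=r_j(\theta)/\sigma$ for $j\notin S$. For $r_j\neq0$, the functions $\psi(r_j/\sigma)$ and $\chi(r_j/\sigma)$ extend smoothly by zero to $\sigma\le0$. So the vector field extends in a $\mathcal C^1$ way across $\sigma=0$.

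By Lemma \ref{lem:limit}, a trajectory with memorized set $S$ and $\hth\in O$ converges to the equilibrium $(v_*,0,Z\hth)$. Both $\dot\sigma$ and $\dot z$ vanish on $\sigma=0$. The Jacobian at the equilibrium is therefore block triangular, with $-(H+\eta v_*v_*^\top)\Omega$ as a diagonal block. If $\Omega\not\succeq0$, this block has a positive eigenvalue, by Sylvester's law of inertia.

Cover all equilibria having a positive eigenvalue by countably many of the neighborhoods in (F2). A trajectory converging to such an equilibrium lies, at some integer time, in one of countably many null sets. The coordinate changes on $\sigma>0$ and the time-$j$ maps of \eqref{tau} are diffeomorphisms onto their images. The corresponding starting points thus form a null set.
\end{proof}

\begin{lemma}\label{lem:count}
If \eqref{first} holds and $\Omega\succeq0$, then \eqref{main} holds.
\end{lemma}

\begin{proof}
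Write $\psi=\psi(v_*)$, $w_i=w(v_{*i})$, $s_i=\beta v_{*i}^2$ and $\xi=1-1/\kappa$. Then $\psi'_i:=\psi'(v_{*i})=(1-s_i)w_i$. Definition \ref{def} forces $\varepsilon\ge1/n$, so \eqref{main} is trivial for $m=1$. Assume $m\ge2$.

\emph{Step 1: A dual form of stability.} Let $D=\diag(d_i)$, with $d_i\ge0$ and $d_i\psi'_i\le1$. We claim that $H-\lambda D$ has at most one negative eigenvalue. Otherwise there is a vector $f$ with $f^\top Hf<\lambda f^\top Df$ and $\psi^\top Df=0$. For $z=Df$,
\[
\lambda z^\top H^{-1}z\ge2z^\top f-f^\top Hf/\lambda>f^\top Df\ge\sum_i\psi'_iz_i^2 .
\]
Thus $z^\top\Omega z<0$, a contradiction. Taking $D=I$ shows that $\lambda$ is at most the second smallest eigenvalue of $H$, and so
\begin{equation}\label{lam}
\lambda\le\tr(H)/(m-1)\le2\max_iK_{ii}(\hth).
\end{equation}

\emph{Step 2: A trace inequality.} Now take
\[
d_i=\max\{0,\kappa+\kappa^2(s_i-\xi)\}/w_i .
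\]
This is allowed, since $(1-s)\{\kappa+\kappa^2(s-\xi)\}=1-\{1-\kappa(1-s)\}^2\le1$. Also
\[
d_i\psi_i^2\le\kappa^2s_i(1+s_i)e^{-s_i/2}/\beta\le3\kappa^2/\beta .
\]
Apply Definition \ref{def} to $\psi$, extended by zeros outside $S$, and put
\[
M=\diag(\psi)\,(K^\circ_{SS}-\lambda D)\,\diag(\psi).
\]
The matrix $H-K^\circ_{SS}$ has at most $k$ positive eigenvalues. So, by Step 1, $M$ has at most $k+1$ negative eigenvalues. Each is at least $-3\lambda\kappa^2/\beta$, because $K^\circ\succeq0$. Hence
\[
\tr(\Sigma_{SS}M)\ge-(k+1)\|\Sigma\|\cdot3\lambda\kappa^2/\beta\ge-3\lambda\kappa^2\varepsilon n/\beta .
\]
On the other hand, \eqref{first} gives $\psi^\top H\psi=(\lambda/\beta)\sum_is_iw_i$, and so
\[
\tr(\Sigma_{SS}M)\le\kappa\,\psi^\top H\psi-\lambda\sum_id_i\psi_i^2\le-\frac{\lambda\kappa^2}{\beta}\sum_is_iw_i(s_i-\xi).
\]
Combining the two bounds,
\begin{equation}\label{key}
\sum_{i\in S}s_ie^{-s_i/2}(s_i-\xi)\le3\varepsilon n .
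\end{equation}

\emph{Step 3: Counting.} At most one index has $s_i\ge1$. Indeed, two such indices would support a non-zero $z$ orthogonal to $\psi$, and then $z^\top\Omega z<0$. Such an index contributes a non-negative term to \eqref{key}. Let the other indices number $m'\ge m-1$, and let $\bar s$ be the mean of their $s_i$.

The function $se^{-s/2}$ increases on $[0,1]$. If $\bar s>\xi$, Chebyshev's sum inequality and \eqref{key} give
\[
3\varepsilon n\ge e^{-1/2}m'\bar s(\bar s-\xi)\ge e^{-1/2}m'(\bar s-\xi)^2 .
\]
So $m'(\bar s-\xi)\le n\sqrt{5\varepsilon}$ in all cases. On $[0,1]$, $h$ is convex and decreasing, with $|h'|\le3/(2\beta)$. For every $s\ge0$, we have $h(s)\ge-1/\beta\ge h(\xi)-2/\beta$. By \eqref{first} and Jensen's inequality,
\[
nb+\frac\lambda\eta=\sum_{i\in S}h(s_i)\ge m\,h(\xi)-\frac{3n\sqrt{5\varepsilon}}{2\beta}-\frac2\beta\ge m\,h(\xi)-\frac{6n\sqrt\varepsilon}{\beta},
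\]
where we used $n\sqrt\varepsilon\ge1$. With \eqref{lam}, this proves \eqref{main}.
\end{proof}

\subsection{Proofs of Example \ref{ex} and Proposition \ref{prop:sharp}}

In Example \ref{ex}, all the $|r_i|$ solve the same scalar equation $\dot\rho=-\rho\,w(\rho/\sigma(\tau))$, so their order is preserved. By \eqref{first}, a non-zero coordinate of $v_*$ has $w(v_{*i})=\lambda$, and hence $\psi'(v_{*i})<\lambda$. So $\Omega\succeq0$ allows at most one such coordinate. If $m\ge2$, Step 1 of Lemma \ref{lem:count} gives $\lambda\le1$, and \eqref{first} gives $m-1-1/\beta\le nb+1/\eta$. The case $m=1$ is trivial.

For Proposition \ref{prop:sharp}, take the linear model with Jacobian $K^{1/2}$, where
\[
K=\diag(H,I_{n-m}),\qquad H=\kappa I_m-(\kappa-1)\mathbf 1\mathbf 1^\top/m .
\]
Put $\xi=1-1/\kappa$. By the assumptions on $m$ and the intermediate value theorem, some $s\in(0,\xi)$ solves $m\,h(s)=nb+e^{-s/2}/\eta$. Then $v_*=\sqrt{s/\beta}\,\mathbf 1$ satisfies \eqref{first} with $\lambda=e^{-s/2}$. Hence $F(v_*)=0$, the Jacobian formula of Lemma \ref{lem:limit} applies, and $0<A(v_*)<m\lambda$. The eigenvalues of $\Omega$ on $\mathbf 1^\perp$ and on $\mathbf 1$ are
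\[
\lambda(\xi-s)>0\qquad\text{and}\qquad\lambda s\left\{\frac{(2+\beta)m\lambda}{\beta A(v_*)}-1\right\}>0 .
\]
So $(v_*,0)$ is a linearly stable equilibrium of $\dot v=F(v)$, $\dot\sigma=-\eta\sigma B(v)$. Let $v=(u_1,\ldots,u_m)$ along the true flow. While $|r_j|\ge1$ for all $j>m$, its equations differ from these by $O(\sigma^2)$, and $\dot r_j=O(\sigma^2)$. Start with $(v,\sigma)$ close to $(v_*,0)$ and $|r_j|>2$ for $j>m$. Then (N1) holds with $\ell=1$, $(v,\sigma)\to(v_*,0)$ exponentially, and these $|r_j|$ never fall below one. Thus $S=\{1,\ldots,m\}$. \qed

\subsection{Proof of Lemma \ref{lem:kernel}}

Part (a): The decomposition used here is that of Ghorbani et al.\ (2021) and Montanari and Zhong (2022). Let $j_0=3(q+1)$. By concentration on the sphere, $\max_{i\ne i'}|x_i^\top x_{i'}|\le p^{-1/3}$ with probability tending to one. By Gershgorin's theorem, the terms of degree $j>j_0$ then contribute $(\sum_{j>j_0}c_j)I+o(1)$ in operator norm.

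The remaining polynomial is a non-negative combination of $Q_0,\ldots,Q_{j_0}$, with coefficients summing to at most $\cK(1)$. The degrees up to $q$ give a matrix $\Pi\succeq0$ of rank $k=O(p^q)=o(n)$. Each higher $Q_j$ gives $I+o_P(1)$, by (F3). The kernel matrix is thus $\Pi+\gamma I+o_P(1)$, with $\gamma\ge\sum_{j>j_0}c_j>0$. So $\lambda_{k+1}/\lambda_n\to1$ in probability, and Remark \ref{rem:diffuse} applies.

\medskip\noindent
Part (b): The kernel matrix is almost surely positive definite, since all $\gamma_j>0$ and the points are distinct. We work with the uniform probability measure on the sphere. Let $\Delta(M)\asymp M^{p-1}$ be the dimension of the space of polynomials of degree at most $M$ on the sphere, and let $\bar f$ bound the density of the covariates. Choose an integer $L$ such that $2\bar f\{\Delta(M)+1\}/\Delta(LM)\le\varepsilon$ for all $M\ge1$. Define
\[
\cK_M=\sum_{j>M}\gamma_jZ_j,\qquad\mathcal S_M(x,x')=\frac1{\Delta(LM)}\sum_ee(x)e(x'),
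\]
where $e$ runs over an orthonormal basis of the polynomials of degree at most $LM$. By the addition theorem, $\mathcal S_M(x,x)=1$.

Let $K^\circ$ and $\Sigma$ be the matrices of these two kernels at the covariates. Then $K-K^\circ$ has rank at most $k=\Delta(M)$. For fixed $M$, the law of large numbers gives $\|\Sigma\|\le2\bar fn/\Delta(LM)$ with probability tending to one, and then $(k+1)\|\Sigma\|\le\varepsilon n$. It remains to find a finite set of values of $M$, independent of $n$, over which the average of the product kernels $\mathcal S_M\cK_M$ is $\preceq(1+\varepsilon)\cK$. For each $z$, one of these values then meets Definition \ref{def}.

The kernel $\mathcal S_M\cK_M$ is rotation invariant. Write its eigenvalue in degree $j$ as $\rho_M(j)\gamma_j$. For a harmonic $Y$ of degree $j$ and unit norm,
\[
\rho_M(j)\gamma_j=\frac1{\Delta(LM)}\sum_e\langle eY,\cK_M(eY)\rangle\le\max\{\gamma_i:\ i>M,\ |i-j|\le LM\},
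\]
with an empty maximum read as zero. This holds because $eY$ has components only in degrees within $LM$ of $j$, and $\sum_e\|eY\|^2=\Delta(LM)$. Since $\gamma_j\sim\gamma j^{-\nu}$, three facts follow.
\begin{itemize}
\item[(i)] $\rho_M(j)\le C_L$ for all $M$ and $j$, as every $i$ in the maximum has $j\le(L+1)i$.
\item[(ii)] For fixed $M$, $\limsup_{j\to\infty}\rho_M(j)\le1$.
\item[(iii)] For fixed $j$, $\rho_M(j)\to0$ as $M\to\infty$.
\end{itemize}
By (ii), each set $\{j:\rho_M(j)>1+\varepsilon/2\}$ is finite. By (iii), we can successively choose $\lceil2C_L/\varepsilon\rceil$ values of $M$ for which these sets are disjoint. By (i), the average of $\rho_M(j)$ over these values is at most $1+\varepsilon$ for every $j$, as required. \qed

\subsection{Proof of Theorem \ref{thm:net}}\label{pf:net}

\emph{The limiting kernel.} For fixed data, the law of large numbers gives $K(\theta(0))\to K^\infty=[\cK(x_i^\top x_{i'})]$ in probability as $N\to\infty$, where
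\[
\cK(t)=\mathbb E[\phi(X)\phi(X')]+\tfrac13(1+t)\,\mathbb E[\phi'(X)\phi'(X')]
\]
and $(X,X')$ is centered normal with variances $2$ and correlation $\rho=(1+t)/2$. By Hermite expansion, $\cK$ is a power series in $\rho$ with non-negative summable coefficients. Infinitely many are positive, because $\phi$ is not a polynomial. So all its coefficients as a series in $t$ are positive, and so are all $\gamma_j$. Under (D1), Lemma \ref{lem:kernel}(a) therefore applies.

Under (D2), dominated convergence shows that, as $\alpha\to\infty$, the kernel of $\phi_\alpha$ tends to that of the ReLU. By the arc-cosine formulas (see Bietti and Bach, 2021), the latter is
\[
\cK(t)=\frac1\pi\Big\{\sqrt{1-\rho^2}+\frac43\rho\,(\pi-\arccos\rho)\Big\}.
\]
It has all $\gamma_j>0$ by the argument above, and it satisfies (F4) with $f_2(0)=-1/(3\pi)$. So Lemma \ref{lem:kernel}(b) applies to it.

Fix $\varepsilon>0$. Using Remark \ref{rem:diffuse}, in both regimes the following holds with probability tending to one, and for all large $\alpha$ under (D2): the matrix $K^\infty$ is $(1+2\varepsilon,\varepsilon)$-diffuse, and its diagonal is bounded by a constant independent of $n$. Fix such covariates and any $y$.

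\emph{Finite width.} The initial outputs have mean zero and variance independent of $N$. By Remark \ref{rem:med}, $R(0)=O_P(1)$ as $N\to\infty$. Since $\phi'$ and $\phi''$ are bounded and $|a_k(0)|\le1$, comparing Jacobians entry by entry gives
\[
\|J(\theta)-J(\theta(0))\|\le C_\phi\sqrt{n/N}\,\|\theta-\theta(0)\| .
\]
Hence (N1) holds with $\ell=\min\{\lambda_{\min}(K^\infty)/2,n\eta\}$ with probability tending to one, and $K(\hth)\to K^\infty$ in probability by Theorem \ref{thm:collapse}. In particular, $K(\hth)$ is $(1+3\varepsilon,\varepsilon)$-diffuse with probability tending to one.

On the event $K(\theta(0))\succ0$, the residuals have non-zero gradients, so they are almost surely non-zero. On this event, $\mathrm{med}>0$ and the law of $(\theta(0),\sigma(0))$ is absolutely continuous. Theorems \ref{thm:collapse} and \ref{thm:main} now give, for small $\varepsilon$ and with probability tending to one as $N\to\infty$,
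\[
b<\frac{|S|}{n}\le\frac{b+6\sqrt\varepsilon/\beta+O(1/n)}{h\{3\varepsilon/(1+3\varepsilon)\}} .
\]
The right side is below $b+\delta$ when $\varepsilon$ is small and $n$ is large. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Achour, E.M., Hryniewicz, U.L. and Westdickenberg, M. (2025). Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.
\item Basu, A., Harris, I.R., Hjort, N.L. and Jones, M.C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.
\item Bietti, A. and Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. \emph{ICLR}. arXiv:2009.14397.
\item Boncoraglio, F. and Zdeborov\'a, L. (2026). When is early stopping beneficial under label noise? A phase diagram for kernel gradient flow. arXiv:2610.33846.
\item Du, S.S., Zhai, X., P\'oczos, B. and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}.
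\item Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49. arXiv:1904.12191.
\item Ghosh, A. and Jana, S. (2026). Provably robust learning of regression neural networks using $\beta$-divergences. arXiv:2602.08933.
\item Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}.
\item Kim, K. and Kim, D. (2026). What drives the inlier-memorization effect? A theory of outlier detection via early training dynamics. arXiv:2606.29791.
\item Kurdyka, K., Mostowski, T. and Parusi\'nski, A. (2000). Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.} 152, 763--792.
\item Lee, J.D., Simchowitz, M., Jordan, M.I. and Recht, B. (2016). Gradient descent only converges to minimizers. \emph{COLT}.
\item Li, M., Soltanolkotabi, M. and Oymak, S. (2020). Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. \emph{AISTATS}.
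\item \L ojasiewicz, S. (1963). Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, 87--89. CNRS.
\item Lyu, K. and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}.
\item Montanari, A. and Zhong, Y. (2022). The interpolation phase transition in neural networks: Memorization and generalization under lazy training. \emph{Ann. Statist.} 50. arXiv:2007.12826.
\item Oymak, S. and Soltanolkotabi, M. (2019). Overparameterized nonlinear learning: Gradient descent takes the shortest path? \emph{ICML}.
\item Seitzer, M., Tavakoli, A., Antic, D. and Martius, G. (2022). On the pitfalls of heteroscedastic uncertainty estimation with probabilistic neural networks. \emph{ICLR}.
\item Shen, Y. and Sanghavi, S. (2019). Learning with bad training data via iterative trimmed loss minimization. \emph{ICML}.
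\item Shub, M. (1987). \emph{Global Stability of Dynamical Systems}. Springer.
\item Werner, T. (2024). Global quantitative robustness of regression feed-forward neural networks. \emph{Neural Comput. Appl.} arXiv:2211.10124.
\item You, C., Zhu, Z., Qu, Q. and Ma, Y. (2020). Robust recovery via implicit bias of discrepant learning rates for double over-parameterization. \emph{NeurIPS}. arXiv:2006.08857.
\item Zhang, C., Bengio, S., Hardt, M., Recht, B. and Vinyals, O. (2017). Understanding deep learning requires rethinking generalization. \emph{ICLR}.
\end{list}

\end{document}
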